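# On attainability of anisotropic $p$-Laplacians by two-phase controls in coefficients with finite contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study which operators of $p$-Laplace type are produced exactly, as $\Gamma$-limits, by mixing two fixed power-law materials. Let $N\ge2$, $1<p<\infty$, $p\ne2$. We prove a nonlinear Marino–Spagnolo theorem. There is $C_0=C_0(N,p)$ such that, for every measurable symmetric matrix with $0<\lambda I\le A(x)\le\Lambda I$, the energy $\int(A\nabla y\cdot\nabla y)^{p/2}$ is a $\Gamma$-limit of energies $\int a_n|\nabla y|^p$ whose weights take only the values $\lambda^{p/2}/C_0$ and $C_0\Lambda^{p/2}$. These values are optimal up to $C_0$. We also show that the effective densities of any two different isotropic phases have nonempty interior, in some $C^m$-norm, among even $p$-homogeneous functions. For $N\ge3$ we determine the $C^\infty$-interior of the set of densities produced by isotropic phases of finite contrast, in terms of subspaces of quotients of $L^p$.

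## 1 Introduction

The purpose of this paper is to show that every uniformly elliptic anisotropic $p$-Laplacian with a symmetric matrix is the effective operator of a mixture of two isotropic materials, and to find which other operators arise in this way. Throughout, $N\ge2$, $1<p<\infty$, $p\neq2$ and $q=p/(p-1)$.

Our starting point is an optimal control problem (OCP) studied for $p\ge2$ by Durante, Kupenko and Manzo [9]. Its model form, in a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, is
$$I(A,y,z)=\int_\Omega|z-z_d|^2\,dx\longrightarrow\inf\tag{1.1}$$
subject to
$$z+B\big(|y|^{p-2}y+|z|^{p-2}z\big)=0\quad\text{in }\Omega,\tag{1.2}$$
$$-\operatorname{div}\big((A\nabla y\cdot\nabla y)^{\frac{p-2}2}A\nabla y\big)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.3}$$
Here $z_d\in L^p(\Omega)$, and $B:L^q(\Omega)\to L^p(\Omega)$ is linear, bounded and satisfies $\langle Bw,w\rangle\ge0$. The control $A$ is a uniformly elliptic symmetric matrix. It is proved in [9] that optimal controls exist under a $BV$-bound on $A^{1/2}$, and that some of them are limits of optimal controls of regularized problems.

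The operator in (1.3) is motivated there by power-law composites. It is therefore natural to ask whether a matrix control can be made as such a composite. Given $A$, are there numbers $0<\alpha<\beta<\infty$ and weights $a_n:\Omega\to\{\alpha,\beta\}$ such that
$$\int_\Omega a_n|\nabla y|^p\,dx\ \xrightarrow{\ \Gamma\ }\ \int_\Omega(A\nabla y\cdot\nabla y)^{p/2}\,dx\ ?\tag{1.4}$$

For $p=2$ the answer is the theorem of Marino and Spagnolo [14], later refined in the description of the two-phase $G$-closure by Lurie and Cherkaev [13] and by Murat and Tartar [20]. Isotropic approximation is also known for energies of curves [4] and for perimeters [1]. The result for curves does not extend to vector-valued maps of several variables [12]. For nonlinear composites, the local character of the $G$-closure is known [3, 19], and there is a large literature on bounds and laminates (see, for instance, [11, 18]). We know of no answer to (1.4) for $p\ne2$.

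The difficulty is that effective densities no longer lie in a finite-dimensional space, so (1.4) imposes infinitely many conditions. It is easy to satisfy them approximately by letting $\beta/\alpha\to\infty$, but this does not settle the question. For example, if $p>2$, the density $\sum_i|\xi_i|^p$ can be approximated in that way and is not attained at any finite contrast (Remark 2).

In Section 4 we show that, for any $0<\alpha<a<\beta$, the phases $\alpha|\xi|^p$ and $\beta|\xi|^p$ produce every even $p$-homogeneous density that is close enough to $a|\xi|^p$ in a suitable $C^m$-norm (Theorem 1). This has no counterpart for $p=2$, where only quadratic forms occur.

In Section 5 we prove (1.4) for $\lambda I\le A\le\Lambda I$ with $\alpha=\lambda^{p/2}/C_0$ and $\beta=C_0\Lambda^{p/2}$, where $C_0$ depends only on $N$ and $p$ (Theorem 2). The two phases may even be replaced by arbitrary positive, even, convex, $p$-homogeneous densities lying below and above them. These need not be smooth, and they are not rotated. In particular, every admissible control of (1.1)–(1.3) is a limit of two-phase designs that do not depend on $f$.

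In Section 6 we take $N\ge3$. Every density produced by isotropic phases is the $p$-th power of the norm of a subspace of a quotient of $L^p$. Conversely, if such a density $F$ is smooth, then $F+\varepsilon|\xi|^p$ is produced at finite contrast for every $\varepsilon>0$ (Theorem 3). In all these results the volume fractions are free, and the constants are not explicit.

Several ideas come from elsewhere. Section 3 is a nonlinear, quantitative form of the realizability of self-consistent schemes, due to Milton [16] and Avellaneda [2]; compare the infinite-rank laminates of Idiart [11]. The use of an expansion to make high derivatives small appears in Mather's work on diffeomorphism groups [15]. The iteration with smoothing goes back to Nash [17]. The twist in Section 5 is the field rotator of transformation optics [7], and networks of thin fibres are used as in [6].

## 2 Notation and preliminaries

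Let $S$ be the unit sphere of $\mathbb R^N$. We write $d\nu$ and $dQ$ for the invariant probability measures on $S$ and $O(N)$.

*Laws.* Let $X_k$ be the space of even, positively $p$-homogeneous functions of class $C^k$ on $\mathbb R^N\setminus\{0\}$, with the $O(N)$-invariant norm
$$\|\phi\|_k=\max_{j\le k}\,\max_S|\nabla^j\phi|.$$
Multilinear forms carry the operator norm. A *law* is a convex function $F\in X_0$ which is positive on $S$. We put
$$E(\xi)=|\xi|^p/p,\qquad E_A=E\circ A^{1/2},\qquad d(F,G)=\max_S|\log(F/G)|.$$
Boundedness of a set of laws refers to $d$. Closed bounded sets of laws are compact.

A function is *smooth* if it belongs to every $X_k$. A law is *regular* if it is smooth and its Hessian is positive definite on $S$. A small $X_2$-perturbation of a regular law is a law.

*Media and $\Gamma$-convergence.* A *medium* is a measurable map $x\mapsto W(x,\cdot)$ from $\mathbb R^N$ into a bounded set of laws. We say that $W_n$ $\Gamma$-converges to $W$ if the functionals $\int_UW_n(x,\nabla u)\,dx$ do so in $L^p(U)$ for every bounded open set $U$.

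We use the following standard facts [5, 8] about media with values in a fixed bounded set. $\Gamma$-convergence is metrizable, local and order preserving, and every sequence has a convergent subsequence. It follows from convergence almost everywhere. It implies convergence of minima and minimizers of Dirichlet and periodic problems. If $W$ is periodic with cell $Y$, then $W(nx,\cdot)$ $\Gamma$-converges to the law
$$W_{\rm hom}(\xi)=\min_{w\text{ periodic}}\frac1{|Y|}\int_YW(x,\xi+\nabla w)\,dx.\tag{2.1}$$

*Thin layers.* For layers of $G$ in $F$, with normal $\nu\in S$ and volume fraction $\theta$, formula (2.1) gives
$$\operatorname{Lam}_{\nu,\theta}(G,F)(\xi)=\min_{s\in\mathbb R}\big\{\theta G(\xi+(1-\theta)s\nu)+(1-\theta)F(\xi-\theta s\nu)\big\}.\tag{2.2}$$
For laws $G$ and $F$, with $F\in X_1$, we define
$$L_\nu(G,F)(\xi)=\min_{s\in\mathbb R}\big\{G(\xi+s\nu)-s\,\nabla F(\xi)\cdot\nu\big\}-F(\xi).\tag{2.3}$$
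This function belongs to $X_0$ and is nondecreasing in $G$. Moreover, $L_\nu(F,F)=0$ and
$$L_{Q\nu}(G\circ Q^{-1},F\circ Q^{-1})=L_\nu(G,F)\circ Q^{-1},\qquad Q\in O(N).\tag{2.4}$$

**Lemma 1.** *Let all the laws below range over a bounded set, and let $F\in X_1$.*

*(a) There are $c,C>0$ such that $\|L_\nu(G,F)-L_\nu(G',F)\|_0\le C\,d(G,G')$ and, on $S$,*
$$L_\nu(e^{-t}G,F)+ct\le L_\nu(G,F)\le L_\nu(e^tG,F)-ct,\qquad0\le t\le1.$$

*(b) Let $F_\theta$ be obtained from $F$ by laminating successively with $H_1,\dots,H_n$, with normals $\nu_i$ and fractions $\theta w_i$. Then $F_\theta=F+\theta\sum_iw_iL_{\nu_i}(H_i,F)+o(\theta)$ in $X_0$ as $\theta\downarrow0$.*

*Proof.* (a) Let $\xi\in S$ and $\sigma=\nabla F(\xi)$, and let $\zeta=\xi+s\nu$ be optimal in (2.3). Coercivity gives $|\zeta|\le C$, which implies the first estimate.

The component of $\xi$ orthogonal to $\nu$ has length at most $|\zeta|$, and minimality gives $|\sigma\cdot\nu|\le C|\zeta|^{p-1}$. Hence
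$$pF(\xi)=\sigma\cdot\xi\le C(|\zeta|+|\zeta|^{p-1}),$$
so $|\zeta|$ is bounded below. Testing the problem for $e^{-t}G$ with the minimizer for $G$ gives the left inequality. Testing the problem for $G$ with the minimizer for $e^tG$ gives the right one.

(b) At each step, convexity and comparison with $s=0$ show that the optimal $s$ in (2.2) stays bounded for $\xi\in S$. Suppose the current law is $F+\theta g+o(\theta)$ with $g\in X_0$. For bounded $s$, the next expression to be minimized is
$$F(\xi)+\theta g(\xi)+\theta w_i\big(H_i(\xi+s\nu_i)-s\nabla F(\xi)\cdot\nu_i-F(\xi)\big)+o(\theta),$$
uniformly on $S$. The assertion follows by induction. ∎

Small smooth changes of the function (2.3) can be prescribed.

**Proposition 1.** *Let $F,G_0$ be regular laws, $m\ge2$ and $\varepsilon>0$. There is $\eta>0$ such that, for every $\nu\in S$ and every smooth $g$ with $\|g\|_{m+1}\le\eta$, some regular law $G$ satisfies*
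$$L_\nu(G,F)=L_\nu(G_0,F)+g,\qquad\|G-G_0\|_m\le\varepsilon.$$

*Proof.* See the Appendix. ∎

## 3 Setting of the attainability problem

**Definition 1.** A medium is *attainable* by two laws $G_1,G_2$ if it is a $\Gamma$-limit of media with values in $\{G_1,G_2\}$. The set of attainable laws, regarded as constant media, is denoted by $\mathcal G(G_1,G_2)$.

When the pair is fixed, we write $\mathcal G$ for this set and put $D(F)=d(F,\mathcal G)$.

**Lemma 2.** *(a) The set $\mathcal G$ is compact. It is the closure of the set of laws $W_{\rm hom}$ with $W$ periodic and $\{G_1,G_2\}$-valued. For an invertible matrix $T$ one has $\mathcal G(G_1\circ T,G_2\circ T)=\mathcal G\circ T$.*

*(b) Every medium with values in $\mathcal G$ is attainable.*

*(c) Every periodic medium satisfies $D(W_{\rm hom})\le\operatorname{ess\,sup}_xD(W(x,\cdot))$. Consequently, $D\le\max\{D(H_1),D(H_2)\}$ on $\mathcal G(H_1,H_2)$.*

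*Proof.* (a) The set is bounded, and it is closed by a diagonal argument. It contains the laws $W_{\rm hom}$ in question. If $W_n$ $\Gamma$-converges to a law $F$, then the minima (2.1) for $W_n$ on the unit cube converge to $F$. The last assertion is a linear change of variables.

(b) For a medium that is constant on the cubes of a grid, this follows from locality. Any $\mathcal G$-valued medium is an almost everywhere limit of such media.

(c) If $W$ is $\mathcal G$-valued, then $W_{\rm hom}\in\mathcal G$ by (b) and a diagonal argument. In general, replace the values of $W$ by almost nearest points from a finite net of $\mathcal G$. Formula (2.1) is monotone and commutes with constant factors, so it does not increase distances. ∎

The following result reduces attainability to a linear condition.

**Proposition 2.** *Let $F\in X_1$ and $H_1,\dots,H_n$ belong to a bounded set of laws. Let $\nu_i\in S$, $w_i\ge0$ and $0\le t_i\le1$, and assume that $D(H_i)\le D(F)-t_i$ for all $i$. Then, with $c$ from Lemma 1,*
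$$c\sum_iw_it_i\le\Big\|\sum_iw_iL_{\nu_i}(H_i,F)\Big\|_0.\tag{3.1}$$

*Proof.* Suppose that (3.1) fails, and put $\delta=D(F)$. Let $F',H_i'\in\mathcal G$ be nearest to $F,H_i$. Form their laminate $F'_\theta\in\mathcal G$ as in Lemma 1(b).

We have $e^{-\delta}F'\le F$ and $e^{-\delta}H_i'\le e^{-t_i}H_i$. By Lemma 1, for small $\theta>0$,
$$e^{-\delta}F'_\theta\le F+\theta\sum_iw_i\big(L_{\nu_i}(H_i,F)-ct_i\big)+o(\theta)<F\quad\text{on }S.$$
In the same way $e^\delta F'_\theta>F$ on $S$. Thus $d(F,F_\theta')<\delta$, which is impossible. ∎

For a bounded set of laws $\mathcal B$, let $\mathcal K(\mathcal B,F)$ be the closed convex hull in $X_0$ of the functions $L_\nu(H,F)$ with $H\in\mathcal B$ and $\nu\in S$.

**Corollary 1.** *Let $F\in X_1$ be a law, and let $c$ correspond to a bounded set containing $\mathcal B$ and $F$. If $g\in\mathcal K(\mathcal B,F)$ and $\|g\|_0<c$, then*
$$D(F)\le\sup_{\mathcal B}D+\|g\|_0/c.$$
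*In particular, $F\in\mathcal G$ if and only if $0\in\mathcal K(\mathcal G,F)$.*

*Proof.* If $D(F)>\sup_{\mathcal B}D$, apply (3.1) with all $t_i$ equal to $\min\{1,D(F)-\sup_{\mathcal B}D\}$ and pass to the closure. For the last assertion, recall also that $L_\nu(F,F)=0$. ∎

## 4 Existence of interior points

In this section $0<\alpha<1<\beta$ and $\mathcal G=\mathcal G(\alpha E,\beta E)$. This set is $O(N)$-invariant.

Let $\alpha\le a\le\beta$. By (2.4), the averages over $\nu$ of $L_\nu(\alpha E,aE)$ and $L_\nu(\beta E,aE)$ are multiples of $E$. The first is nonpositive and the second is nonnegative. Hence Corollary 1 gives
$$aE\in\mathcal G\qquad(\alpha\le a\le\beta).\tag{4.1}$$

Low frequencies will be produced by isotropic layers. On $S$ we can write $L_\nu(aE,E)(\xi)=\ell_a(\xi\cdot\nu)$. The next statement is where the assumption $p\neq2$ enters.

**Proposition 3.** *There is $a\in(\alpha,1)$ such that the operator*
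$$\mathcal T\rho(\xi)=\int_S\ell_a(\xi\cdot\nu)\rho(\nu)\,d\nu$$
*is a nonzero multiple of the identity on each space of spherical harmonics of even degree.*

*Proof.* See the Appendix. ∎

High frequencies will be produced by laminates of rank two. If $E+\psi$ is a law, put $H[\psi]=\operatorname{Lam}_{e_2,1/2}(E+\psi,\beta E)$. Then
$$L_{e_1}(H[\psi],F)(\xi)=\min_{s,t}\Big\{\tfrac12(E+\psi)(\xi+se_1+te_2)+\tfrac\beta2E(\xi+se_1-te_2)-s\,\partial_1F(\xi)\Big\}-F(\xi).\tag{4.2}$$
For $\psi=0$ and $F=E$, let $(s(\xi),t(\xi))$ be the minimizer. Set $\Xi=\xi+se_1+te_2$ and $\tilde\Xi=\xi+se_1-te_2$. These maps are odd and $1$-homogeneous, and they satisfy
$$\partial_2E(\Xi)=\beta\,\partial_2E(\tilde\Xi),\qquad\partial_1E(\Xi)+\beta\,\partial_1E(\tilde\Xi)=2\,\partial_1E(\xi).\tag{4.3}$$

Since $\Xi-\tilde\Xi$ is parallel to $e_2$, the first equation and strict convexity show that each of $\Xi,\tilde\Xi$ determines the other. The second equation then determines $\xi$. Thus $\Xi$ and $\tilde\Xi$ are injective, and in particular they vanish only at $0$. It follows that the minimum is nondegenerate for $\xi\ne0$ and that $\Xi$ is $C^\infty$ there.

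Solving (4.3) at $e_1$ and linearizing, we find
$$\Xi(e_1)=\tau e_1,\qquad\Xi'(e_1)=\operatorname{diag}\Big(\tau,\frac{2\beta}{1+\beta},1,\dots,1\Big),\qquad\tau=\Big(\frac2{1+\beta}\Big)^{\frac1{p-1}}<1.\tag{4.4}$$
So $\Xi$ expands angles near $\pm e_1$.

**Lemma 3.** *For every $\delta>0$ there are $k\ge2$ and a finite-dimensional $O(N)$-invariant space $\mathcal P\subset X_k$ such that every $g\in X_k$ can be written as*
$$g=P+\int\psi_Q\circ\Xi\circ Q^{-1}\,dQ,\qquad P\in\mathcal P,\quad\|P\|_k\le\|g\|_k,\quad\|\psi_Q\|_k\le\delta\|g\|_k,$$
*with $Q\mapsto\psi_Q$ continuous into $X_0$.*

*Proof.* By (4.4), there is a narrow open double cone $V$ around $\pm e_1$ on which $\Xi$ is a diffeomorphism, with inverse $\Psi$, and there is $\vartheta<1$ such that
$$|\pi_\xi\Psi'(\zeta)|\le\vartheta|\xi|\qquad\text{for }\zeta\in S\cap\Xi(V),\quad\xi=\Psi(\zeta).$$
Here $\pi_\xi$ is the projection onto $\xi^\perp$. Fix an even $0$-homogeneous cutoff $\chi$ whose restriction to $S$ is $C^\infty$, compactly supported in $V$ and of mean $1$.

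For $h\in X_k$ put $\psi_Q=(\chi\cdot h\circ Q)\circ\Psi$, extended by zero. Since $\Xi$ is injective,
$$\int\psi_Q(\Xi(Q^{-1}\xi))\,dQ=h(\xi)\int\chi(Q^{-1}\xi)\,dQ=h(\xi).$$

The only term of $\nabla^k\psi_Q(\zeta)$ containing $k$ derivatives of $h$ is
$$\chi(\xi)\,|\xi|^{p-k}\,\nabla^k(h\circ Q)(\xi/|\xi|)\big[\Psi'(\zeta)\,\cdot\,,\dots,\Psi'(\zeta)\,\cdot\,\big].$$
By Euler's identity, a radial argument lowers the order of the derivative. We may therefore replace $\Psi'$ by $\pi_\xi\Psi'$, up to terms of lower order. This gives
$$\|\psi_Q\|_k\le C\vartheta^k\|h\|_k+C_k\|h\|_{k-1},\tag{4.5}$$
where $C$ does not depend on $k$. Fix $k\ge2$ with $2C\vartheta^k\le\delta/2$.

Now let $P=\int\kappa_n(Q)\,g\circ Q^{-1}dQ$, where $\kappa_n$ is the probability density proportional to $(N+\operatorname{tr}Q)^n$. This kernel is a central polynomial, so $P$ lies in a finite-dimensional invariant space. Clearly $\|P\|_k\le\|g\|_k$. As $n\to\infty$ the kernels concentrate at $I$, so $\|g-P\|_{k-1}\le o(1)\|g\|_k$ uniformly in $g$. It remains to take $n$ large and apply (4.5) to $h=g-P$. ∎

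**Proposition 4.** *There are $k\ge2$ and $r_0,C>0$ such that $D(E+\phi)\le C\|\phi\|_k^2$ whenever $\|\phi\|_k\le r_0$.*

*Proof.* Fix $a$ as in Proposition 3. For $F=E+\phi$ consider
$$\mathcal A=\int L_{Qe_1}\big(H[\psi_Q]\circ Q^{-1},F\big)\,dQ+w\int_SL_\nu(aE,F)\,(1+\rho(\nu))\,d\nu.$$

When $\phi$, $\psi_Q$ and $\rho$ vanish, both integrals are multiples of $E$. The second is negative by Lemma 1(a). The first is positive, since $H[0]\ge E$ and $L_{e_1}(H[0],E)(e_1)=(1-\tau)/q>0$. We fix $w>0$ so that $\mathcal A=0$ in this case.

Suppose now that $\|\phi\|_2$, $\|\psi_Q\|_2$ and $\sup|\rho|$ are $O(r)$. A perturbation with Lipschitz constant $O(r)$ changes a nondegenerate minimum by its value at the old minimizer, up to $O(r^2)$. Thus, on $S$, the function (4.2) equals
$$L_{e_1}(H[0],E)+\tfrac12\psi\circ\Xi-\phi-s\,\partial_1\phi+O(r^2).$$
A similar expansion holds for $L_\nu(aE,F)$.

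The vector field $\int s(Q^{-1}\xi)\,Qe_1\,dQ$ is $1$-homogeneous and $O(N)$-equivariant, so it is a constant multiple of $\xi$. The same is true for the field arising from the second integral. Since $\xi\cdot\nabla\phi=p\phi$, we obtain
$$\mathcal A=c_1\phi+\frac12\int\psi_Q\circ\Xi\circ Q^{-1}\,dQ+w\,\mathcal T\rho+O(r^2)\quad\text{on }S,\tag{4.6}$$
with a fixed constant $c_1$.

Take $k$ from Lemma 3 with $\delta=1/(4|c_1|+1)$. Given $\|\phi\|_k\le r$, decompose $g=-2c_1\phi$ by that lemma. Then $\|\psi_Q\|_k\le r/2$. On $S$, the space $\mathcal P$ is a finite sum of spaces of even spherical harmonics. So Proposition 3 provides $\rho=O(r)$ with $2w\,\mathcal T\rho=P$. With these choices, (4.6) gives $\mathcal A=O(r^2)$.

Put $\omega(r)=\sup\{D(E+\phi):\|\phi\|_k\le r\}$. By Lemma 2(c) and (4.1), all the layers in $\mathcal A$ satisfy $D\le\omega(r/2)$. For small $r$ their weights are positive. After normalizing the total weight, Corollary 1 gives
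$$\omega(r)\le\omega(r/2)+Cr^2.$$
Since $\omega(r)\to0$ as $r\to0$, iteration completes the proof. ∎

We can now remove the quadratic error.

**Theorem 1.** *For all $0<\alpha<a<\beta$ there are $m\ge2$ and $r>0$ such that every $F\in X_m$ with $\|F-aE\|_m\le r$ belongs to $\mathcal G(\alpha E,\beta E)$.*

*Proof.* We may assume that $a=1$. Take $k$ from Proposition 4, and put $J=4k$ and $m=J+2$. All constants below are uniform for small $\|F-E\|_m$.

*Step 1. Reduction to a linear problem.* Let $K$ be the closed convex hull in $X_0$ of $\{L_{e_1}(G,E):G\in\mathcal G\}$. It contains $0$.

For small $h\in X_k$ we have $\|L_{e_1}(E+h,E)-h\|_0\le C\|h\|_k^2$. Proposition 4 and Lemma 1(a) therefore give $\operatorname{dist}_{X_0}(h,K)\le C\|h\|_k^2$. For the remaining $h$ this holds because $0\in K$. By scaling,
$$\operatorname{dist}_{X_0}(h,wK)\le C\|h\|_k^2/w\qquad(h\in X_k,\ w>0).\tag{4.7}$$

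Let $Z_\nu(\xi)$ be the point of $\xi+\mathbb R\nu$ at which $\nabla E\cdot\nu=\nabla F(\xi)\cdot\nu$. The map $Z_\nu$ is an odd $1$-homogeneous diffeomorphism of $\mathbb R^N\setminus\{0\}$. As a function of $(\nu,\xi)\in S\times S$, it is close to $\xi$ in $C^{J+1}$. Shifting the variable $s$ in (2.3), we get
$$L_\nu(G,F)=L_\nu(G,E)\circ Z_\nu+L_\nu(E,F).\tag{4.8}$$

For a family $h=(h_Q)_{Q\in O(N)}$ in $X_0$, define
$$\Theta_Q=Q^{-1}Z_{Qe_1},\qquad\mathcal Rh=\int h_Q\circ\Theta_Q\,dQ,\qquad g_0=-\int_SL_\nu(E,F)\,d\nu.$$
By (4.8) and (2.4), $\mathcal Rh-g_0\in\mathcal K(\mathcal G,F)$ whenever $h$ is continuous and $K$-valued. By Corollary 1, it suffices to approximate $g_0$ in $X_0$ by such functions $\mathcal Rh$. Note that $\|g_0\|_J\to0$ as $\|F-E\|_m\to0$.

*Step 2. Smoothness in $Q$ gives smoothness in $\xi$.* We claim that
$$\|\mathcal Rh\|_j\le C\sup_{\zeta\in S}\|Q\mapsto h_Q(\zeta)\|_{C^j(O(N))},\qquad0\le j\le J.\tag{4.9}$$

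For $\xi$ near $\xi_0\in S$, use a fixed smooth local section of $SO(N)\to S$ to write $Z_{Qe_1}(\xi)=\varrho\,R\,\xi_0$. Here $\varrho>0$ and $R\in SO(N)$ are $C^{J+1}$-functions of $(Q,\xi)$. The map $Q\mapsto Q'=R^{-1}Q$ is $C^1$-close to a translation of the group, so it is a diffeomorphism. Hence
$$\mathcal Rh(\xi)=\int\varrho^p\,h_{Q(Q',\xi)}(Q'^{-1}\xi_0)\,\Big|\frac{\partial Q}{\partial Q'}\Big|\,dQ'.$$
The point at which $h_Q$ is evaluated no longer depends on $\xi$. Differentiation under the integral proves (4.9).

*Step 3. One correction.* Given $g\in X_J$, put $h_Q=g\circ\Theta_Q^{-1}$. Then $\mathcal Rh=g$. For $j\le J$, the $C^j$-norm of $h$ on $O(N)\times S$ is at most $C\|g\|_j$.

By (4.7), there is a simple function $\tilde h:O(N)\to wK$ with $\|\tilde h_Q-h_Q\|_0\le C\|g\|_k^2/w$. For $\mu\ge1$, let $\mathcal M_\mu$ be convolution in $Q$ with a smooth probability density at scale $1/\mu$. By convexity, $\mathcal M_\mu\tilde h$ is still $wK$-valued. Set
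$$g'=g-\mathcal R\mathcal M_\mu\tilde h=\mathcal R(h-\mathcal M_\mu h)+\mathcal R\mathcal M_\mu(h-\tilde h).$$
Then (4.9) gives
$$\|g'\|_0\le C\Big(\frac{\|g\|_1}\mu+\frac{\|g\|_k^2}w\Big),\qquad\|g'\|_J\le C\Big(\|g\|_J+\mu^J\frac{\|g\|_k^2}w\Big).\tag{4.10}$$

*Step 4. Iteration.* Suppose that $\|g_n\|_0\le\varepsilon_n$ and $\|g_n\|_J\le M_n$, with $0<\varepsilon_n\le M_n$. By interpolation,
$$\|g_n\|_1\le C\varepsilon_n(M_n/\varepsilon_n)^{1/J},\qquad\|g_n\|_k^2\le C\varepsilon_n\sqrt{\varepsilon_nM_n}.$$
Define $g_{n+1}=g_n'$ using $w_n=2^{-n-1}$ and $\mu_n=\kappa(M_n/\varepsilon_n)^{1/J}$, where $\kappa\ge1$. Put $\gamma_n=\sqrt{\varepsilon_nM_n}/w_n$. Then (4.10) yields
$$\|g_{n+1}\|_0\le C_1\varepsilon_n(\kappa^{-1}+\gamma_n),\qquad\|g_{n+1}\|_J\le C_1M_n(1+\kappa^J\gamma_n),$$
where $C_1\ge1$ does not depend on $\kappa$ or $n$.

Choose $\kappa=16C_1^2$ and
$$\varepsilon_n=\tfrac12\kappa^{-J}(8C_1)^{-n},\qquad M_n=\tfrac12\kappa^{-J}(2C_1)^n.$$
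Then $\gamma_n=\kappa^{-J}$, and both bounds pass from $n$ to $n+1$. They hold for $n=0$ if $r$ is small. Hence $g_n\to0$ in $X_0$.

Finally, $g_0-g_n$ is the image under $\mathcal R$ of a continuous function with values in $\sum_{i<n}w_iK\subset K$. By Step 1, $F\in\mathcal G$. ∎

## 5 Attainability of admissible controls of OCP (1.1)–(1.3)

We now allow two arbitrary laws as phases, so $\mathcal G$ need not be invariant under rotations. We begin with approximate attainability.

**Proposition 5.** *For all $a,\eta>0$ there is $C=C(N,p,a,\eta)$ such that any laws $G_\pm$ with $CG_-\le E\le G_+/C$ satisfy $d(aE,\mathcal G(G_-,G_+))\le\eta$.*

*Proof.* See the Appendix. ∎

Our main result is the following.

**Theorem 2.** *There is $C_0=C_0(N,p)$ with the following property. Let $G_-,G_+$ be laws, and let $A(x)$ be a measurable symmetric positive definite matrix such that*
$$C_0\,G_-\le E_{A(x)}\le G_+/C_0\quad\text{for a.e. }x\in\mathbb R^N.$$
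*Then the medium $E_{A(x)}$ is attainable by $G_-$ and $G_+$.*

*Proof.* By Lemma 2(a),(b), it suffices to treat $A=I$. Let $\mathcal G=\mathcal G(G_-,G_+)$.

*Step 1. Two auxiliary phases.* For a law $H$, consider the $\mathbb Z^N$-periodic medium equal to $H$ in the balls of radius $1/4$ around the lattice points and to $E$ elsewhere. Denote its effective law by $M[H]$. There is $\varkappa=\varkappa(N,p)\in(0,1/2)$ such that
$$M[E/2]\le(1-2\varkappa)E,\qquad M[2E]\ge(1+2\varkappa)E.\tag{5.1}$$
The first bound follows by taking $w=0$ in (2.1), and the second from Hölder's inequality.

Put $F_\pm=(1\pm\varkappa)E$. By Theorem 1, $\mathcal G(F_-,F_+)$ contains a ball
$$\mathcal U=\{G:\|G-E\|_m\le r\},$$
where $m$ and $r$ depend only on $N$ and $p$.

Set $\delta=\max\{D(F_-),D(F_+)\}$. By Lemma 2(c), $D\le\delta$ on $\mathcal U$. It is therefore enough to prove that $\delta=0$. Assume that $\delta>0$.

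*Step 2. Small rotations of a composite.* Let $H\in\mathcal G$, and put $M_Q=M[H\circ Q]\circ Q^{-1}$ for $Q\in O(N)$. We claim that there is a neighbourhood $V$ of $I$ in $SO(N)$, depending only on $N$ and $p$, such that
$$\delta':=\sup\{D(M_Q\circ R^{-1}):Q\in O(N),\ R\in V\}<\delta.\tag{5.2}$$

The law $M_Q\circ R^{-1}$ is the effective law of balls of $H\circ R^{-1}$, centred on $RQ\mathbb Z^N$ and surrounded by $E$. Fix a $C^\infty$ function $\varphi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$. In coordinates centred at each lattice point, set
$$\Phi(x)=\exp\big(\varphi(|x|)\log R\big)\,x\qquad(|x|\le1/3),$$
and let $\Phi$ be the identity elsewhere.

The diffeomorphism $\Phi$ preserves volume, and $\Phi(x)-x$ is periodic. So the substitution $u\mapsto u\circ\Phi$ does not change the effective law. It turns the law in the balls into $H$, and the law outside them into $E\circ(\Phi')^{-T}$. The latter belongs to $\mathcal U$ if $V$ is small.

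As in Lemma 2(c), replace these outer laws by elements of $\mathcal G$ at distance at most $\delta+\varepsilon$. Undo the substitution and let $\varepsilon\to0$. We obtain $G\in\mathcal G$ with
$$e^{-\delta}M[e^\delta H\circ Q]\le G\circ(RQ)\le e^\delta M[e^{-\delta}H\circ Q].\tag{5.3}$$

For any law $H'$ and any $\xi\ne0$, the function $t\mapsto M[tH'](\xi)$ is strictly increasing. Indeed, otherwise some minimizer $u=\xi\cdot x+w$ would have zero gradient in the balls. Since $p>1$, the balls would then contribute nothing to the first variation. Thus $u$ would also solve the cell problem for the constant medium $E$. This forces $\nabla u\equiv\xi$, a contradiction.

Strict monotonicity, (5.3) and compactness of $O(N)\times S$ give (5.2).

*Step 3. Reproducing the auxiliary phases.* Choose the sign so that $F=F_\pm$ satisfies $D(F)=\delta$. Let $\eta>0$. If $C_0$ is large, Proposition 5 provides $H\in\mathcal G$ with $d(H,2^{\pm1}E)\le\eta$.

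By (2.4), there are constants $b,b'$ such that
$$\int L_{e_1}(M[2^{\pm1}E],F)\circ Q^{-1}\,dQ=bE,\qquad\int_SL_\nu(E,F)\,d\nu=-b'E.$$
By (5.1) and Lemma 1(a), they are nonzero and have the same sign.

Fix a smooth probability density $\rho$ supported in $V$, and define
$$g=\int L_{Qe_1}(M_Q,F)\,dQ,$$
$$\tilde g=\int\rho(R)\,g\circ R^{-1}\,dR=\iint\rho(R)\,L_{RQe_1}(M_Q\circ R^{-1},F)\,dQ\,dR.$$
Lemma 1(a) gives $\|g-bE\|_0\le C\eta$. Since rotations act transitively on $S$, the function $\tilde g$ is smooth and $\|\tilde g-bE\|_{m+1}\le C\eta$. These constants depend only on $N$ and $p$.

Now fix $\eta=\eta(N,p)$ so small that Proposition 1 provides laws $G_\nu\in\mathcal U$ with
$$L_\nu(G_\nu,F)=L_\nu(E,F)-\frac{b'}b(\tilde g-bE).$$
This also fixes $C_0$. Integrating in $\nu$, we arrive at
$$\int_SL_\nu(G_\nu,F)\,d\nu+\frac{b'}b\,\tilde g=0.\tag{5.4}$$

The layers in the first term satisfy $D\le\delta=D(F)$. Those in the second term satisfy $D\le\delta'$ and have total weight $b'/b>0$. Approximating (5.4) by finite sums and applying Proposition 2, we get
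$$c\,\frac{b'}b\,\min\{1,\delta-\delta'\}\le0.$$
This contradicts (5.2). Hence $\delta=0$, and $E\in\mathcal U\subset\mathcal G$. ∎

**Corollary 2.** *Let $A$ be measurable and symmetric, with $0<\lambda I\le A\le\Lambda I$ in $\Omega$. Then (1.4) holds for some measurable weights*
$$a_n:\Omega\to\{\lambda^{p/2}/C_0,\ C_0\Lambda^{p/2}\}.$$
*For every $f\in W^{-1,q}(\Omega)$, the solutions $y_n\in W_0^{1,p}(\Omega)$ of*
$$-\operatorname{div}(a_n|\nabla y_n|^{p-2}\nabla y_n)=f$$
*converge weakly to the solution $y$ of (1.3). If $p>2$, the corresponding solutions of (1.2) converge strongly in $L^p(\Omega)$, and the costs (1.1) converge as well.*

*Proof.* Extend $A$ by $\lambda I$ and apply Theorem 2. Convergence of minimizers gives $y_n\rightharpoonup y$, and hence $y_n\to y$ in $L^p(\Omega)$.

Let $p>2$ and $j(t)=|t|^{p-2}t$. Equation (1.2) reads $-j(y)\in B^{-1}z+j(z)$. It is solvable, because the sum of a maximal monotone relation and the duality map $j$ of $L^p$ is surjective [21, Ch. 32].

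Put $w_n=j(y_n)+j(z_n)-j(y)-j(z)$. Then $\langle z_n-z,w_n\rangle=-\langle Bw_n,w_n\rangle\le0$, so
$$2^{2-p}\|z_n-z\|_{L^p}^{p-1}\le\|j(y_n)-j(y)\|_{L^q}\longrightarrow0.$$
The same inequality gives uniqueness for (1.2). ∎

**Remark 1.** $\Gamma$-convergence preserves order. So if $\lambda$ and $\Lambda$ are the best bounds for $A$, then (1.4) forces $\alpha\le\lambda^{p/2}$ and $\beta\ge\Lambda^{p/2}$. The two values in Corollary 2 are thus optimal up to the factor $C_0$, however strong the anisotropy is.

## 6 Attainable laws in dimension $N\ge3$

Let
$$\mathcal G_{\rm fin}=\bigcup_{n\ge1}\mathcal G(E/n,nE)$$
be the set of laws attainable by two isotropic phases of finite contrast. The union is increasing by (4.1).

Let $\mathcal S_p$ be the set of laws of the form
$$F(\xi)=\inf_{v\in V}\|T\xi+v\|^p_{L^p(\mu)},\tag{6.1}$$
where $\mu$ is a measure, $T:\mathbb R^N\to L^p(\mu)$ is linear and $V\subset L^p(\mu)$ is a subspace. Equivalently, $(\mathbb R^N,F^{1/p})$ is isometric to a subspace of a quotient of an $L^p$-space. Taking direct sums shows that $\mathcal S_p$ is a convex cone.

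**Proposition 6.** *If $N\ge3$, the closure of $\mathcal G_{\rm fin}$ with respect to $d$ is $\mathcal S_p$.*

*Proof.* See the Appendix. ∎

**Theorem 3.** *Let $N\ge3$. Then $\mathcal G_{\rm fin}\subset\mathcal S_p$. A smooth law $F_0$ belongs to $\mathcal S_p$ if and only if $F_0+\varepsilon E\in\mathcal G_{\rm fin}$ for every $\varepsilon>0$. In particular, the smooth elements of $\mathcal G_{\rm fin}$ and of $\mathcal S_p$ have the same interior in the Fréchet space $\bigcap_kX_k$.*

*Proof.* The inclusion and the "if" part follow from Proposition 6. The last assertion follows from the others, because an interior point $F$ of $\mathcal S_p$ satisfies $F-\varepsilon E\in\mathcal S_p$ for small $\varepsilon$.

Let $F_0\in\mathcal S_p$ be smooth. Then $F=F_0+\varepsilon E$ is regular. Theorem 1 gives a ball
$$\mathcal U=\{G:\|G-E\|_m\le r\}\subset\mathcal G(E/2,2E).$$
So $\mathcal S_p$ contains the $X_m$-neighbourhood $F_0+\varepsilon\,\mathcal U$ of $F$. By Proposition 1 with $G_0=F$, there are $\theta>0$ and a regular law $F'\in\mathcal S_p$ such that
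$$L_{e_1}(F',F)=-\theta L_{e_1}(E,F).\tag{6.2}$$

For a law $H$, put $\ell_H(\xi,\sigma)=\min_s\{H(\xi+se_1)-s\sigma_1\}$. Let $\rho$ be a smooth, compactly supported probability density with respect to Haar measure on $GL(N)$. Define
$$\mathcal A_\rho H(\xi)=\int\rho(T)\,\big[\ell_H(T\xi,T^{-T}\nabla F(\xi))-F(\xi)\big]\,dT.$$
The bracket equals $L_\nu(H\circ T,F)(\xi)$, with $\nu$ parallel to $T^{-1}e_1$.

We claim that $H\mapsto\mathcal A_\rho H$ is continuous from the set of laws into every $X_j$. On the hypersurface $\{pF=1\}$ we have $\xi\cdot\nabla F(\xi)=1$. Locally on it, choose a $C^\infty$ matrix $U(\xi)$ whose first column is $\xi$ and whose other columns form a basis of $\nabla F(\xi)^\perp$. Then $\xi=Ue_1$ and $\nabla F(\xi)=U^{-T}e_1$. The substitution $T'=TU(\xi)$ moves all the dependence on $\xi$ into $\rho$, which proves the claim.

Since $F'$ is regular, $\mathcal A_\rho F'\to L_{e_1}(F',F)$ in every $X_j$ as $\operatorname{supp}\rho$ shrinks to $I$. We choose first $\rho$ and then, by Proposition 6, a law $H\in\mathcal G_{\rm fin}$ near $F'$. In this way $\mathcal A_\rho H$ can be made arbitrarily close in $X_{m+1}$ to the function (6.2). Proposition 1 with $G_0=E$ then provides $G\in\mathcal U$ such that
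$$\mathcal A_\rho H+\theta L_{e_1}(G,F)=0.\tag{6.3}$$

If $H\in\mathcal G(E/n,nE)$, then $H\circ T\in\mathcal G(n^{-1}E\circ T,\,nE\circ T)$. By Theorem 2 and Lemma 2(c), these sets lie in a single set $\mathcal G(E/n',n'E)$, with $n'\ge2$, for all $T\in\operatorname{supp}\rho$. This set contains all the layers in (6.3). By Corollary 1 it contains $F$. ∎

**Remark 2.** The term $\varepsilon E$ cannot be omitted in general. Let $p>2$, and let $F=W_{\rm hom}$ for a periodic medium $W=a(x)E$ on the unit cube, with $\alpha\le a\le\beta$. Let $v_\pm$ be the cell solutions with mean gradients $e_1\pm e_2$. Put $u_1=(v_++v_-)/2$ and $u_2=(v_+-v_-)/2$.

The function $\partial_1u_1\,\partial_2u_2-\partial_2u_1\,\partial_1u_2$ has mean $1$, and $\|\nabla u_i\|_{L^p}^p\le C\beta/\alpha$. By Hölder's inequality,
$$\int\min\{|\nabla u_1|,|\nabla u_2|\}^p\,dx\ge c\,\alpha/\beta.$$
We combine this with the Clarkson-type inequality
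$$|\xi+\zeta|^p+|\xi-\zeta|^p\ge2(|\xi|^2+|\zeta|^2)^{p/2}\ge2|\xi|^p+2|\zeta|^p+(p-2)\min\{|\xi|,|\zeta|\}^p$$
to obtain
$$F(e_1+e_2)+F(e_1-e_2)-2F(e_1)-2F(e_2)\ge c\,\alpha^2/\beta.$$
This bound passes to all of $\mathcal G(\alpha E,\beta E)$. Its left-hand side vanishes for $\sum_i|\xi_i|^p$. That law, which is smooth when $p$ is an even integer, therefore lies in $\mathcal S_p\setminus\mathcal G_{\rm fin}$. It is a limit of laws from $\mathcal G_{\rm fin}$ for every $N\ge2$, by (A.1) below.

## Appendix

**Proof of Proposition 1.** Write $\xi=\xi'+t\nu$ with $\xi'\perp\nu$, and put
$$G^\nu(\xi',\varsigma)=\max_t\{\varsigma t-G(\xi'+t\nu)\},\qquad\mathcal J(\xi)=(\xi',\nabla F(\xi)\cdot\nu).$$
Since $F$ is regular, $\mathcal J$ is a diffeomorphism of $\mathbb R^N\setminus\{0\}$. By (2.3),
$$L_\nu(G,F)-L_\nu(G_0,F)=(G_0^\nu-G^\nu)\circ\mathcal J.$$

Set $\Upsilon=G_0^\nu-g\circ\mathcal J^{-1}$. Both terms are even and $C^\infty$ away from the origin. Both are multiplied by $r^p$ under $(\xi',\varsigma)\mapsto(r\xi',r^{p-1}\varsigma)$. Away from the origin $\partial_\varsigma^2G_0^\nu>0$, so the same holds for $\Upsilon$ when $\|g\|_2$ is small.

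Let $G$ be the Legendre transform of $\Upsilon$ in $\varsigma$. Then $G^\nu=\Upsilon$, and $G$ is even and $p$-homogeneous. By the implicit function theorem, $G$ is smooth and $\|G-G_0\|_m\to0$ as $\|g\|_{m+1}\to0$, uniformly in $\nu$. In particular, $G$ is a regular law for small $g$. ∎

**Proof of Proposition 3.** By the Funk–Hecke formula, the eigenvalue in degree $n$ is a nonzero multiple of
$$\lambda_n(a)=\int_{-1}^1\ell_a(t)P_n(t)\,d\pi(t),\qquad d\pi=(1-t^2)^{\frac{N-3}2}dt,$$
where $P_n$ is the $n$-th orthogonal polynomial for $\pi$. The minimum defining $\ell_a$ is nondegenerate, so $\lambda_n$ is real analytic on $(0,\infty)$. It suffices to show that $\lambda_n\not\equiv0$ for each even $n$, since then only countably many $a$ must be avoided.

Expansion of (2.3) gives
$$\ell_{1+\varepsilon}(t)=\frac\varepsilon p-\frac{\varepsilon^2}2\,\frac{t^2}{1+(p-2)t^2}+O(\varepsilon^3).$$
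This settles the case $n=0$.

Let $z^2=1/(2-p)$. Then $z\notin[-1,1]$, and
$$\frac{t^2}{1+(p-2)t^2}=-z^2+\frac{z^3}2\Big(\frac1{z-t}+\frac1{z+t}\Big).$$
For even $n>0$ it follows that $\lambda_n''(1)=-z^3\int P_n(t)(z-t)^{-1}d\pi$. By orthogonality,
$$P_n(z)\int\frac{P_n(t)}{z-t}\,d\pi=\int\frac{P_n(t)^2}{z-t}\,d\pi.$$
For real $z$ the last integrand has constant sign, and for imaginary $z$ its imaginary part does. Hence $\lambda_n''(1)\ne0$. ∎

**Proof of Proposition 5.** Consider arbitrary sequences of laws $G_-^n\le E/n$ and $G_+^n\ge nE$. An asterisk will denote the convex conjugate. We claim that, for any finitely many $m_j>0$ and $\nu_j\in S$, there are $H_n\in\mathcal G(G_-^n,G_+^n)$ such that
$$H_n^*(\sigma)\longrightarrow\sum_jm_j|\sigma\cdot\nu_j|^q\quad\text{locally uniformly}.\tag{A.1}$$
Since $(aE)^*$ is a positive multiple of $\int_S|\sigma\cdot\nu|^q\,d\nu$, the proposition then follows by contradiction.

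For the empty sum take $H_n=G_+^n$. To add a term $m|\sigma\cdot\nu|^q$, put
$$c_n=\min\{(G_-^n)^*(\sigma):\sigma\cdot\nu=1\},\qquad\theta_n=m/c_n.$$
Then $c_n\to\infty$ and $\theta_n\to0$. By convex duality, the conjugate of $\operatorname{Lam}_{\nu,\theta_n}(G_-^n,H_n)$ at $\sigma$ is
$$\min\big\{(1-\theta_n)H_n^*(\sigma_1)+\theta_n(G_-^n)^*(\sigma_2):\ (1-\theta_n)\sigma_1+\theta_n\sigma_2=\sigma,\ \ \sigma_2\cdot\nu=\sigma\cdot\nu\big\}.$$

The least possible value of the second term is $m|\sigma\cdot\nu|^q$. Whenever that term stays bounded, the inequality $(G_-^n)^*\ge E^*$ gives $|\theta_n\sigma_2|^q\le C\theta_n^{q-1}\to0$, so $\sigma_1\to\sigma$. The minimum therefore tends to $\lim_nH_n^*(\sigma)+m|\sigma\cdot\nu|^q$. This proves (A.1) by induction. ∎

**Proof of Proposition 6.** Since $|\xi|^p$ is a multiple of $\int_S|\xi\cdot\nu|^q\,d\nu$, the cell formula (2.1) for an isotropic medium has the form (6.1). The set $\mathcal S_p$ is closed, because ultraproducts preserve $L^p$-spaces, subspaces and quotients [10]. By Lemma 2(a), it contains the closure of $\mathcal G_{\rm fin}$.

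For the converse, recall that pointwise convergence of convex $p$-homogeneous functions to a law is uniform on $S$.

*Step 1. Reduction to finite sums.* Using a finite net of $S$, we may take $V$ in (6.1) of finite dimension $l$, with an arbitrarily small error. Identify $V$ with $\mathbb R^l$. Then $\|T\xi+v\|_{L^p}$ is a norm on $\mathbb R^{N+l}$. Approximation by rational-valued simple functions reduces us to
$$F(\xi)=\min_{\eta\in\mathbb R^l}\sum_jc_j|a_j\cdot\xi+b_j\cdot\eta|^p,$$
with finitely many $c_j>0$ and nonzero $(a_j,b_j)\in\mathbb Z^N\times\mathbb Z^l$. After adding terms with small coefficients, we may assume that every $(0,e_i)$ occurs.

*Step 2. Approximation by networks.* Let $I_n=\{1,\dots,n\}^l$, and define
$$F_n(\xi)=n^{-l}\min_{w:I_n\to\mathbb R}\ \sum_j\ \sum_{z,\,z+b_j\in I_n}c_j|a_j\cdot\xi+w(z+b_j)-w(z)|^p.$$
Linear functions $w$ give $F_n\le F$.

For a minimizer $w$, the nearest-neighbour differences are bounded in the normalized $\ell^p$-norm. Let $\eta_n\in\mathbb R^l$ be the vector of their means. Split each increment $b_j$ into unit steps along a monotone path. The steps lost near the boundary form a fraction $O(1/n)$, so Hölder's inequality gives
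$$n^{-l}\sum_{z,\,z+b_j\in I_n}\big(w(z+b_j)-w(z)\big)=b_j\cdot\eta_n+O(n^{-1/q}).$$
Jensen's inequality now gives $F_n(\xi)\ge F(\xi)-o(1)$. Thus $F_n\to F$.

*Step 3. Realization of a network.* Fix $n$, and choose disjoint closed balls $K_z$, $z\in I_n$, in the open unit cube. For each term of $F_n$, join $K_z$ to $K_{z+b_j}+a_j$ by a thin open tube which overlaps these two balls. Extend the configuration periodically. Since $N\ge3$, general position allows us to make the closures of all the tubes disjoint, with each meeting only its two end balls.

For a tube $\mathsf T$, let $\gamma(\mathsf T)$ be the infimum of $\int_{\mathsf T}E(\nabla v)\,dx$ over all $v\in W^{1,p}_{\rm loc}(\mathbb R^N)$ equal to $0$ on one end ball and to $1$ on the other. It is finite, and it is positive by Poincaré's inequality.

Consider the periodic isotropic medium with weight $t$ on the balls, $n^{-l}c_j/\gamma(\mathsf T)$ on the rest of each tube of type $j$, and $\varepsilon$ elsewhere. Its effective law belongs to $\mathcal G_{\rm fin}$ by (4.1) and Lemma 2(c).

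First let $t\to\infty$. By coercivity, the cell minimum tends to the minimum over functions $u$ that are constant on each ball. Since $u-\xi\cdot x$ is periodic, these constants have the form $w(z)+\xi\cdot h$ on $K_z+h$, $h\in\mathbb Z^N$.

Next let $\varepsilon\downarrow0$. This limit commutes with the infimum and leaves only the energy of the tubes. For given $w$, almost optimal functions on the different tubes can be joined by cutoffs with disjoint supports. The resulting infimum is exactly $F_n(\xi)$. Together with Steps 1 and 2, this completes the proof. ∎
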